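# A Short Proof of the Spectral Radius Formula for Robustness to Sparse Diagonal Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric $\nu$ measures the robustness of a stable discrete-time linear time-invariant system to diagonal linear time-varying uncertainty, whose size is the sum of the $\ell_\infty$-induced norms of its entries. Kjellson and Tegling showed that $\nu$ is the maximal spectral radius of a nonnegative matrix product, and they characterized the maximizers. Their proof starts from a static formula for $\nu$, which rests on the robust stability theorem of Khammash and Pearson. We prove the full result directly from the definition of $\nu$, without using either of these results or citing the Perron–Frobenius theorem. The main step is a single feedback rule: each channel returns its running maximum, multiplied by its permitted gain and by a fixed sign sequence. If the step response is bounded, its vector of peaks certifies that the spectral radius is below one.

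## I. INTRODUCTION

This note concerns a stable discrete-time system $\mathbf G$ in feedback with a diagonal, linear time-varying perturbation $\boldsymbol\Delta$. To distinguish failures of a few channels from failures that involve many, Kjellqvist and Doyle [1] measured $\boldsymbol\Delta$ by the sum of the gains of its entries, and called the resulting robustness metric $\nu$. The main result of Kjellson and Tegling [2, Proposition 2] identifies $\nu$ with the value of a spectral radius maximization problem, studied earlier in [3], and matches the optimizers.

The known proof has three layers. In [2], a scaling argument and the Perron–Frobenius theorem derive the result from a static formula for $\nu$. That formula is [1, Proposition 1.1]. It is obtained in [1] from the robust stability theorem of Khammash and Pearson [4], [5], in the form given in [6, Theorem 2]. The difficulty lies in this last layer, where a destabilizing perturbation has to be produced. In outline, the classical argument takes a nonzero nonnegative solution of a system of linear inequalities, builds an unbounded signal from it in stages, and then fits a perturbation to that signal.

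We argue in the opposite direction. We close the loop with one explicit rule, apply a unit step, and show that a bounded response forces the spectral radius below one. No eigenvector, staged construction or growth estimate is needed, and the case of spectral radius exactly one requires no separate treatment. The theorem then follows from one inequality, and the static formula is obtained along with it. The results are known, and our contribution is the proof. The ingredients taken from earlier work are identified in Section III-C.

## II. PRELIMINARIES

Signals are real and indexed by $t=0,1,2,\dots$, and are taken to be zero at negative times. Inequalities between vectors are elementwise. The symbol $\mathbf 1$ denotes both the all-ones vector and the constant signal with that value.

The system $\mathbf G$ has $n$ inputs and $n$ outputs, and acts by
$$(\mathbf Gw)_i(t)=\sum_{j=1}^n\sum_{s\ge0}G_{ij}(s)\,w_j(t-s).$$
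It is stable, meaning that its *magnitude matrix* $M$ has finite entries
$$M_{ij}=\sum_{s\ge0}|G_{ij}(s)|.$$

Let $\mathscr D$ consist of the operators $\boldsymbol\Delta=\operatorname{diag}(\boldsymbol\Delta_1,\dots,\boldsymbol\Delta_n)$ whose entries are linear, causal and bounded on $\ell_\infty$. The *magnitude* of $\boldsymbol\Delta$ is the vector of induced norms $(\|\boldsymbol\Delta_1\|,\dots,\|\boldsymbol\Delta_n\|)$. We call $\boldsymbol\Delta$ *destabilizing* if $I-\mathbf G\boldsymbol\Delta$ has no bounded causal inverse on $\ell_\infty$. Following [1], $\nu$ is defined by
$$\frac1\nu=\inf\Big\{\sum_{j=1}^n\|\boldsymbol\Delta_j\| \;:\; \boldsymbol\Delta\in\mathscr D\text{ is destabilizing}\Big\},\tag{1}$$
where $\nu=0$ if the set is empty. The associated static problem is
$$\inf\big\{\mathbf 1^\top\delta \;:\; \delta\in\mathbb R^n_+,\ I-\operatorname{diag}(\delta)M\text{ is singular}\big\}.\tag{2}$$
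We also write $\mathcal D=\{\gamma\in\mathbb R^n_+:\mathbf 1^\top\gamma=1\}$.

We use only basic properties of the spectral radius $\rho$. It is continuous, positively homogeneous and at most any induced norm, and $\rho(AB)=\rho(BA)$. Moreover, $\rho(A)<1$ is equivalent to $A^k\to0$, in which case the convergence is geometric.

### A. Illustrative example

The passage from $\mathbf G$ to $M$ is nontrivial even for $n=1$. Let
$$G(0)=G(1)=1,\qquad G(2)=-1,\tag{3}$$
with all other coefficients zero. Then $M=3$, so (2) has the value $1/3$. The frequency response has modulus $|1+2\mathrm i\sin\omega|\le\sqrt5$. By Wiener's lemma, no time-invariant perturbation of norm less than $1/\sqrt5$ is destabilizing. A perturbation of norm $1/3$ must therefore exploit time variation, and we exhibit one in Section IV.

## III. EQUIVALENCE TO SPECTRAL RADIUS MAXIMIZATION

### A. Destabilizing magnitudes

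We first determine which magnitudes can destabilize the loop. The criterion is that of Khammash and Pearson, scaled channel by channel.

**Proposition 1.** *Let $\mathbf G$ and $\mathscr D$ be as in Section II, let $\delta\in\mathbb R^n_+$, and put $A=M\operatorname{diag}(\delta)$. There is a destabilizing $\boldsymbol\Delta\in\mathscr D$ of magnitude $\delta$ if and only if $\rho(A)\ge1$. In that case, $\boldsymbol\Delta$ can be chosen strictly causal and such that the solution of $v=\mathbf 1+\mathbf G\boldsymbol\Delta v$ is unbounded.*

*Proof.* Suppose that $\rho(A)<1$ and that $\boldsymbol\Delta$ has magnitude $\delta$. If $|u(t)|\le x$ for all $t$, then $|(\mathbf G\boldsymbol\Delta u)(t)|\le Ax$ for all $t$. Hence $\|(\mathbf G\boldsymbol\Delta)^k\|\le\max_i(A^k\mathbf 1)_i$, and $\sum_{k\ge0}(\mathbf G\boldsymbol\Delta)^k$ converges to a bounded causal inverse of $I-\mathbf G\boldsymbol\Delta$.

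For the converse, list all finite words over the alphabet $\{-1,1\}^n$ one after another, to obtain a sign sequence $\sigma(1),\sigma(2),\dots$. Define $v$ and $w$ recursively by $w(0)=0$ and
$$v=\mathbf 1+\mathbf Gw,\qquad w_j(t)=\delta_j\,\sigma_j(t)\max_{s<t}v_j(s)\quad(t\ge1),\tag{4}$$
where the maximum is over $0\le s<t$. Let $\tau_j(t)<t$ be a time at which this maximum is attained. With these times now fixed, define for every scalar signal $u$
$$(\boldsymbol\Delta_ju)(0)=0,\qquad(\boldsymbol\Delta_ju)(t)=\delta_j\,\sigma_j(t)\,u(\tau_j(t))\quad(t\ge1).\tag{5}$$
The operator $\boldsymbol\Delta$ is linear and strictly causal, has magnitude $\delta$, and satisfies $\boldsymbol\Delta v=w$. By strict causality, $v$ is the only sequence with $(I-\mathbf G\boldsymbol\Delta)v=\mathbf 1$. It therefore suffices to show that if $v$ is bounded, then $\rho(A)<1$.

Let $v$ be bounded and put $y_j=\sup_tv_j(t)$. Since $v_j(0)=1$, the running maximum in (4) lies in $[1,y_j]$, and it tends to $y_j$. Fix $i$. As $\sigma$ contains every word, for each $k$ there is a time $t_k>k$ such that
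$$G_{ij}(s)\,\sigma_j(t_k-s)=|G_{ij}(s)|\qquad\text{for all } j \text{ and } 0\le s\le k.$$
For fixed $j$ and $s$, the term $G_{ij}(s)w_j(t_k-s)$ then tends to $|G_{ij}(s)|\delta_jy_j$ as $k\to\infty$, and never exceeds this number in modulus. Dominated convergence gives
$$y_i\ \ge\ \lim_{k\to\infty}v_i(t_k)\ =\ 1+\sum_{j=1}^nM_{ij}\delta_jy_j\ =\ 1+(Ay)_i.\tag{6}$$
Thus $y>0$ and $Ay<y$. So the nonnegative matrix $A$ is a strict contraction in the norm $\max_i|x_i|/y_i$, and $\rho(A)<1$. $\square$

### B. The formula and its optimizers

The next theorem contains [2, Proposition 2] together with the static formula on which its original proof depends.

**Theorem 2.** *Let $\mathbf G$ and $\mathscr D$ be as in Section II. Then*
$$\nu=\max_{\gamma\in\mathcal D}\rho(\operatorname{diag}(\gamma)M),\tag{7}$$
*and (2) has the value $1/\nu$. If $\nu>0$, the following are equivalent for $\gamma^*\in\mathbb R^n$:*

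1. *$\gamma^*$ is a maximizer in (7);*
2. *$\gamma^*/\nu$ is a minimizer in (2);*
3. *$\gamma^*/\nu$ is the magnitude of a minimizer in (1).*

*Proof.* For $\delta\in\mathbb R^n_+$, write $r(\delta)=\rho(\operatorname{diag}(\delta)M)=\rho(M\operatorname{diag}(\delta))$. Let $R$ be the maximum of $r$ on the compact set $\mathcal D$. Each of (1) and (2) minimizes $\mathbf 1^\top\delta$ over a set $S$ of vectors, and we claim that in both cases
$$\{\delta:r(\delta)=1\}\ \subseteq\ S\ \subseteq\ \{\delta:r(\delta)\ge1\}.\tag{8}$$

For (1), this is Proposition 1. For (2), put $B=\operatorname{diag}(\delta)M$. If $I-B$ is singular, then $\rho(B)\ge1$. If $\rho(B)=1$ and $I-B$ were invertible, then $(I-qB)^{-1}=\sum_kq^kB^k$ would stay bounded as $q\uparrow1$. The terms are nonnegative, so $\sum_kB^k$ would converge, contradicting $\rho(B)=1$. This proves (8).

By (8) and homogeneity, every $\delta\in S$ satisfies
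$$1\le r(\delta)\le R\,\mathbf 1^\top\delta.\tag{9}$$
If $R=0$, then $S$ is empty and we are done. Let $R>0$. Then (9) gives $\mathbf 1^\top\delta\ge1/R$, and equality forces $R\delta\in\mathcal D$ and $r(R\delta)=R$. Conversely, if $\gamma^*$ maximizes $r$ on $\mathcal D$, then $r(\gamma^*/R)=1$, so $\gamma^*/R$ lies in $S$ and has sum $1/R$. Both problems thus have the value $1/R$, attained exactly at the vectors $\gamma^*/R$. In particular, $\nu=R$. $\square$

The perturbation (5) is strictly causal, so its loop is always well posed. Hence $\nu$ is unchanged if only strictly causal perturbations are admitted, or if ill-posed loops are excluded from (1).

### C. Relation to earlier arguments

Several ingredients above are borrowed. Realizing a signal that is dominated by the running maximum of another through a time-varying sampler, as in (5), belongs to the classical proofs [4], [6]; see [7] for unstructured uncertainty. Inputs containing every finite sign pattern come from worst-case $\ell_1$ identification [8]. Asymptotic peak values under such uncertainty are studied in [9] and [10]. The two Neumann series arguments are standard, the second being a familiar proof of the part of the Perron–Frobenius theorem that is needed. Inequality (9) condenses the scaling argument of [2].

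What we have not seen before is the use of the closed loop (4), with signs chosen independently of $\mathbf G$, to prove necessity. Because each channel keeps replaying its largest value so far, nothing has to be scheduled or synchronized across channels. The loop itself produces the vector $y$, and the single limit (6) replaces the construction of an unbounded signal.

## IV. EXAMPLE

We return to the system (3) and take $\delta=1/3$, so that $A=1$. The proof of Proposition 1 uses only that the sign pattern of $G$ recurs in $\sigma$, in reversed order. Here it is enough to repeat the word $(-1,1,1)$, starting at $t=1$. Induction on $k\ge0$ in (4) gives
$$\big(w(3k+1),\,w(3k+2),\,w(3k+3)\big)=\tfrac{k+1}{3}\,(-1,1,1)$$
and
$$v(3k)=k+1,\qquad v(3k+1)=1-\tfrac{k+1}{3},\qquad v(3k+2)=1-\tfrac k3.$$
The perturbation (5) thus samples its input at every third step, and replays the sample three times with gains $-\tfrac13,\tfrac13,\tfrac13$. Its norm is $1/3=1/\nu$, and the step response grows linearly.

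## V. CONCLUSION

For stable discrete-time systems with diagonal linear time-varying uncertainty, we have derived the spectral radius formula for $\nu$ and the correspondence between optimizers directly from the definition. The robust stability theorem on which the earlier proof depends is replaced by the recursion (4) and the limit (6). When $\nu>0$, the same recursion turns any maximizer of (7) into a strictly causal destabilizing perturbation of least total gain. The argument does not address the cost of computing such a maximizer, for which we refer to [2] and [3].
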